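# Lower bounds for linear cost functions on the Fisher market polytope

Claude

*Autonomous unpublished manuscript*

**Adsul, Babu, Garg, Mehta and Sohoni associated with every linear Fisher market a polytope that has an equilibrium as a vertex. They asked for a linear cost function on this polytope whose optimum gives the equilibrium prices. Such a cost is easy to write down once the equilibrium is known. We show that producing one is P-hard, even if its optimal prices may have relative error $10^{-8}$. In fact, the exact prices of any rational market can be recovered in logarithmic space from any such cost for one auxiliary market, without solving the linear program. Unconditionally, for some markets with $n$ goods and $O(n)$ buyers, computing an exact cost from the budgets by arithmetic operations and comparisons requires depth $\Omega(\sqrt n)$. Both bounds rest on a sharp threshold: for fixed utilities, any two budget vectors share a linear cost, but three need not. The bounds concern this polytope, and do not exclude linear programs with other feasible sets.**

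**Keywords:** Fisher market model, linear programming formulation, lower bounds, market equilibrium, P-hardness.

## Introduction

In a linear Fisher market, buyers with fixed budgets and linear utilities compete for divisible goods. Prices are in equilibrium if the market clears while every buyer purchases only goods with the best utility per unit of money. Equilibrium prices are unique, and they are rational when the data are. They are captured by the convex programs of Eisenberg and Gale [1] and Shmyrev [2]. Devanur *et al.* [3] computed them in polynomial time, and Orlin [4] in strongly polynomial time.

These facts suggest that a linear program should capture the prices too. Adsul *et al.* [5] supplied a natural feasible set. Their polytope $O$ is written directly in terms of the utilities and budgets, and an equilibrium is always one of its vertices. Only their cost function is nonlinear, and their article ends by asking for a linear cost on $O$ to replace it. Garg *et al.* [6] continued the search for simplex-like algorithms. Recently, Chaudhury *et al.* [7] found a linear program with logarithmic coefficients for a two-sided labour market, and listed a linear program for Fisher markets as an open problem. We know of no earlier lower bound for linear costs on $O$.

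Every vertex is the optimum of some linear function. The question is therefore whether a suitable cost can be written down *without solving the market*. Hardness of the equilibrium problem would not decide this. For example, maximum flow is P-complete [8], yet its linear program can be copied from the input.

In this article, we show that $O$ behaves differently. Call a linear cost *valid* if all its maximizers on $O$ have the equilibrium prices. We prove the following.

1. For any utility matrix and any two budget vectors, one cost is valid for both (Theorem 3). This fails for three budget vectors, already with eleven buyers and five goods (Corollary 9).
2. Take a rational market and $k$ questions 'is the price of good $j$ above $\theta$?', with each price separated from its threshold by a known margin. After $O(k^2)$ buyers and goods are added and the budgets are perturbed, every valid cost reveals the entire string of answers, up to two candidates (Theorem 12).
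3. Finding a valid cost is P-hard under logarithmic-space reductions, even if relative error $10^{-8}$ is allowed in the prices (Theorem 13).
4. For some utility matrices with $n$ goods and $O(n)$ buyers, computing a valid cost from the budgets by arithmetic operations and comparisons requires depth $\Omega(\sqrt n)$. A rational formula requires degree $2^{\Omega(n)}$. These bounds need no complexity assumption, and they allow arbitrary functions of the utilities, such as $\log u_{ij}$, as constants (Theorem 14).

The main ingredient is a gadget with three states. Each state forces a few explicit inequalities on the coefficients of any valid cost, whatever the rest of the cost may be, and the three systems of inequalities are jointly inconsistent. So inspecting the cost always excludes a state.

Several supporting ideas are borrowed. Our perturbation of an optimal vertex follows the proof of Theorem 8 in [5]. Using short lists of candidates is familiar from enumerability theory [9, 10]. Simulating circuits by prices is standard in hardness proofs for markets with piecewise-linear utilities; see, for example, [11]. The depth bound follows Mulmuley's method of counting oscillations along a parametrized family [12], with the usual folding map [13] as their source.

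*Organization.* The next section defines valid costs and treats two budget vectors. The section after it constructs and analyses the gadget. We then derive the lower bounds, and close with some open questions.

## Linear costs on the polytope

### Problem formulation

A market $(U,\boldsymbol m)$ has utilities $u_{ij}\ge0$, budgets $m_i>0$ and one unit of each good. No row or column of $U$ is zero. At positive prices $\boldsymbol p$, the *best goods* of buyer $i$ are those minimizing $p_j/u_{ij}$ among the goods with $u_{ij}>0$. The prices are in equilibrium if some spending matrix $z\ge0$ has row sums $m_i$ and column sums $p_j$, and is supported on best goods. Equilibrium prices exist and are unique [1, 5]. We denote them by $\boldsymbol p^*$.

The polytope $O=O(U,\boldsymbol m)$ of [5] consists of the non-negative points $(\boldsymbol y,\boldsymbol p,z)$ with

$$u_{ij}y_i\le p_j,\qquad \sum_j z_{ij}\le m_i,\qquad \sum_i z_{ij}=p_j\qquad\text{for all } i,j.$$

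The further constraint $\sum_jp_j\le\sum_im_i$ of [5] is implied by these. Since $z$ determines $\boldsymbol p$, a coefficient of $p_j$ can be added to the coefficients of the $z_{ij}$. Hence every linear cost on $O$ has the form

$$\sum_i a_iy_i+\sum_{i,j}c_{ij}z_{ij}.$$

As in [5], costs are maximized.

**Definition 1.** *A cost $(a,c)$ is **$\varepsilon$-valid** for a market if every maximizer on $O$ satisfies $|p_j-p_j^*|\le\varepsilon p_j^*$ for all goods $j$. It is **valid** if it is $0$-valid.*

It is equivalent to require this of every optimal vertex. We require nothing of the optimal $\boldsymbol y$ and $z$. Asking only for some maximizer to be correct would admit the zero cost.

Put $a_i^+=\max(a_i,0)$. Optimizing over $\boldsymbol y$ leaves the concave function

$$\Phi(z)=\sum_i a_i^+\min_{j:\,u_{ij}>0}\frac{p_j}{u_{ij}}+\sum_{i,j}c_{ij}z_{ij},\qquad p_j=\sum_iz_{ij},\tag{1}$$

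to be maximized over all $z\ge0$ with $\sum_jz_{ij}\le m_i$.

A rational market has *size at most $L$* if it has at most $L$ buyers and at most $L$ goods, and the product of the numerators and denominators of its non-zero data is at most $2^L$. In that case

$$p_j^*\ge 2^{-3L}\quad\text{for all } j.\tag{2}$$

Indeed, a buyer $i$ with $u_{ij}>0$ spends at least $m_i/L$ on some good $k$, and $p_j^*\ge (u_{ij}/u_{ik})p_k^*$.

We also need the following standard monotonicity property.

**Lemma 2.** *Add to a market some buyers with total budget $\mu$, and possibly some goods that no old buyer values. Then the new equilibrium prices satisfy $p_j^*\le p_j'\le p_j^*+\mu$ for every old good $j$.*

*Proof.* Let $J$ be the set of old goods with $p_j'<p_j^*$. A buyer who spent money in $J$ before now has all her best goods in $J$. So $\sum_{j\in J}p_j'\ge\sum_{j\in J}p_j^*$, and $J$ is empty. The upper bound follows because the total money rises by $\mu$. □

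Raising a budget has the same effect on prices as adding a copy of the buyer, so the lemma covers this too.

### Two budget vectors always share a cost

**Theorem 3.** *For every $U$ and any two budget vectors $\boldsymbol m,\boldsymbol m'$, some linear cost is valid for both $(U,\boldsymbol m)$ and $(U,\boldsymbol m')$.*

*Proof.* Let $\boldsymbol q,\boldsymbol q'$ be the two equilibrium price vectors, and let $S_i,S_i'$ be the corresponding sets of best goods. Let $T$ be the set of triples $(i,j,k)$ with $j\in S_i$ and $k\in S_i'$. Writing $e_j$ for the unit vector of good $j$, consider the cones

$$\mathcal K=\operatorname{cone}\Big\{\frac{e_k}{u_{ik}}-\frac{e_j}{u_{ij}}:(i,j,k)\in T\Big\},\qquad \mathcal Q=\{\Delta:\Delta_j\le\Delta_k\text{ for all }(i,j,k)\in T\}.$$

We claim that their relative interiors meet. Otherwise some $f\ne0$ is non-negative on $\mathcal K$ and non-positive on $\mathcal Q$, by the separation theorem [14, Theorem 11.3]. Let $J=\{j:f_j>0\}$. For $(i,j,k)\in T$ we have $f_k/u_{ik}\ge f_j/u_{ij}$, so $j\in J$ implies $k\in J$. Thus the indicator vector of $J$ lies in $\mathcal Q$, which forces $J=\emptyset$. Also $(-1,\dots,-1)\in\mathcal Q$, so $\sum_jf_j\ge0$. Hence $f=0$, a contradiction.

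Take $\Delta$ in both relative interiors. It is a combination of the generators of $\mathcal K$ with coefficients $w_{ijk}>0$. Put

$$a_i=\sum_{j,k}w_{ijk},\qquad x_{ij}=\sum_k\frac{w_{ijk}}{u_{ij}},\qquad x'_{ik}=\sum_j\frac{w_{ijk}}{u_{ik}},\qquad d_j=\sum_ix_{ij},\qquad d_j'=\sum_ix'_{ij}.$$

Then $d'-d=\Delta$. The $i$th rows of $x$ and $x'$ have supports $S_i$ and $S_i'$, and $a_i=\sum_ju_{ij}x_{ij}=\sum_ju_{ij}x'_{ij}$.

For $(i,j,k)\in T$, the definition of best goods gives $q_j'/q_j\ge q_k'/q_k$, with equality only if $j,k\in S_i\cap S_i'$. So the vector $(-q_j'/q_j)_j$ lies in $\mathcal Q$ and satisfies the inequalities of all other triples strictly. The relative interior point $\Delta$ then does so too. Moreover, $\Delta$ is constant on each $S_i\cap S_i'$. Hence there are numbers $\tau_i$ such that

$$\Delta_j<\tau_i\ \text{ on } S_i\setminus S_i',\qquad \Delta_j=\tau_i\ \text{ on } S_i\cap S_i',\qquad \Delta_j>\tau_i\ \text{ on } S_i'\setminus S_i.$$

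Choose $\Lambda>\max_i|\tau_i|$. Set $c_{ij}=\Lambda-d_j$ on $S_i$, set $c_{ij}=\Lambda+\tau_i-d_j'$ on $S_i'$, and set $c_{ij}=-\max(d_j,d_j')$ elsewhere. The first two definitions agree on $S_i\cap S_i'$. Now $c_{ij}+d_j\le\Lambda$, with equality exactly on $S_i$. Likewise $c_{ij}+d_j'\le\Lambda+\tau_i$, with equality exactly on $S_i'$.

On $O(U,\boldsymbol m)$ we therefore have

$$\sum_ia_iy_i+\sum_{i,j}c_{ij}z_{ij}\le\sum_{i,j}x_{ij}p_j+\sum_{i,j}c_{ij}z_{ij}=\sum_{i,j}(c_{ij}+d_j)z_{ij}\le\Lambda\sum_im_i.$$

An equilibrium attains this bound. At any point attaining it, buyer $i$ spends her entire budget in $S_i$, and $u_{ij}y_i=p_j$ on $S_i$. Then every $y_i$ is positive, so every price is positive, and all spending is on best goods. The point is an equilibrium, so $\boldsymbol p=\boldsymbol q$.

The same argument applies to $\boldsymbol m'$, with $x'$, $d'$ and the bound $\sum_i(\Lambda+\tau_i)m_i'$. □

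**Remark 4.** For one budget vector, take $x_{ij}=1$ on $S_i$ and $\Lambda=1$. This gives $a_i=\sum_{j\in S_i}u_{ij}$ and $d_j=|\{i:j\in S_i\}|$, with $c_{ij}=1-d_j$ on $S_i$ and $c_{ij}=-d_j$ elsewhere. Thus a valid cost can be found in polynomial time by first solving the market.

## A gadget with three states

A *question* about a market is a pair $(j,\theta)$, where $j$ is a good and $\theta>0$ is rational. Its *answer* is $1$ if $p_j^*>\theta$, and $0$ otherwise. It has *gap $\gamma$* if $|p_j^*-\theta|\ge\gamma\theta$. Throughout this section, $\gamma\in(0,1/2]$ is rational and

$$R=\lceil1000/\gamma\rceil\ge2000.$$

### Description of the gadget

A gadget is attached to two questions $(j,\theta)$ and $(j',\theta')$. Its states $1,2,3$ correspond to the answers $(0,0),(1,0),(1,1)$. It has a monetary unit $s>0$ and four goods $A,B,C,D$, with weights

$$N_A=N_D=100,\qquad N_B=N_C=1.$$

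It has ten buyers, and no other buyer values its goods. Four of them are *anchors*. The anchor of $g$ has budget $sN_gR$ and values only $g$, with utility $1$.

The other six are the *movers* of Table 1. A mover $i$ with *toll* $h_{ig}$ at a gadget good $g$ has utility

$$u_{ig}=\frac{N_gR}{R+h_{ig}}.$$

Movers 4 and 5 also have utility $\theta/(sR)$ for $j$, and mover 6 has utility $\theta'/(sR)$ for $j'$. All their other utilities are zero. The table assigns each mover a *position* in each state. The position of an anchor is her own good.

**Table 1.** The movers

| Mover | Budget$/s$ | Gadget goods (tolls) | State 1 | State 2 | State 3 |
|---|---|---|---|---|---|
| 1 | 10 | $A$ (3.5), $B$ (0) | $A$ | $B$ | $A$ |
| 2 | 4 | $B$ (7), $C$ (0) | $B$ | $C$ | $C$ |
| 3 | 13 | $C$ (0), $D$ (14) | $C$ | $D$ | $C$ |
| 4 | 11 | $B$ (5.5), $C$ (0) | $j$ | $C$ | $B$ |
| 5 | 700 | $A$ (0) | $j$ | $A$ | $A$ |
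| 6 | 400 | $D$ (0) | $j'$ | $j'$ | $D$ |

If every buyer spends at her position in state $t$, then $g$ has price $\pi_g^t=sN_g(R+\varphi_g^t)$, with $\varphi^t$ as in Table 2. The last four columns list $\varphi_g^t+h_{ig}$ for the two gadget goods of movers 1–4.

**Table 2.** Prices and comparisons

| $t$ | $\varphi_A^t$ | $\varphi_B^t$ | $\varphi_C^t$ | $\varphi_D^t$ | 1: $A,B$ | 2: $B,C$ | 3: $C,D$ | 4: $B,C$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 0.1 | 4 | 13 | 0 | 3.6, 4 | 11, 13 | 13, 14 | 9.5, 13 |
| 2 | 7 | 10 | 15 | 0.13 | 10.5, 10 | 17, 15 | 15, 14.13 | 15.5, 15 |
| 3 | 7.1 | 11 | 17 | 4 | 10.6, 11 | 18, 17 | 17, 18 | 16.5, 17 |

We say that a positive price vector *fits* state $t$ if two conditions hold.

- Each gadget good satisfies $|p_g-\pi_g^t|\le sN_g/20$.
- For each of the two questions, the ratio of price to threshold is at least $1+\gamma/2$ if its answer in state $t$ is $1$, and at most $1-\gamma/2$ otherwise.

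**Lemma 5.** *If $\boldsymbol p$ fits state $t$, then each buyer of the gadget has a unique best good, namely her position in state $t$.*

*Proof.* This is clear for anchors. Write $p_g=sN_g(R+\varphi_g^t+\eta_g)$, where $|\eta_g|\le0.05$. For a mover $i$,

$$\frac{p_g}{s\,u_{ig}}=R+\varphi_g^t+h_{ig}+\Big(\eta_g+\frac{(\varphi_g^t+\eta_g)h_{ig}}{R}\Big).$$

The bracket has absolute value at most $0.05+17.05\cdot14/2000<0.2$. The two numbers in each comparison of Table 2 differ by at least $0.4$, so the table decides each mover's preference between gadget goods.

All these ratios lie in $[R-1,R+19]$. The corresponding ratio for an outside good is $Rp_j/\theta$ or $Rp_{j'}/\theta'$. It is at least $R+500$ for answer $1$, and at most $R-500$ for answer $0$. This gives the positions in Table 1. □

### Three inconsistent tests

**Definition 6.** *Given a cost $(a,c)$ and a gadget good $g$, let $d_g^t$ be the sum of $a_i^+/u_{ig}$ over the buyers whose position in state $t$ is $g$. The cost **passes test $t$** of the gadget if*

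$$c_{ig}+d_g^t>c_{ig'}+d_{g'}^t\tag{3}$$

*whenever a mover $i\le4$ has a gadget good $g$ as her position in state $t$, and $g'$ is her other gadget good.*

The three tests consist of eleven inequalities in all. They involve only coefficients belonging to the gadget.

**Lemma 7.** *No cost passes all three tests.*

*Proof.* Suppose that one does. Put $X=d^2-d^1$, $Y=d^3-d^2$ and $w_i=a_i^+\ge0$. For $i\le4$, let $\lambda_i=1+h/R\in[1,2]$, where $h$ is the non-zero toll of mover $i$. Table 1 gives

$$X_B=w_1-\lambda_2w_2,\qquad X_C=w_2+w_4-w_3,\qquad X_D=\lambda_3w_3/100,$$

$$Y_C=w_3-w_4,\qquad Y_B=\lambda_4w_4-w_1,\qquad Y_A=\lambda_1w_1/100.$$

If a mover goes from gadget good $g$ to gadget good $g'$ between consecutive states, adding her two inequalities (3) shows that $d$ increases more at $g'$ than at $g$. Apply this to movers 2 and 3 between states 1 and 2, and to movers 4 and 1 between states 2 and 3. We obtain

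$$X_B<X_C<X_D\le w_3/50,\qquad Y_C<Y_B<Y_A\le w_1/50.$$

First, $w_3-w_1\le Y_B+Y_C<w_1/25$, so $w_3\le2w_1$. Second, $w_2=X_C+Y_C<(w_1+w_3)/50$. Therefore

$$w_1=X_B+\lambda_2w_2<\frac{2w_1+3w_3}{50}\le\frac{8w_1}{50},$$

which is impossible for $w_1\ge0$. □

### Attaching gadgets to a market

We now show that a valid cost must pass the test of the true state. The difficulty is that validity constrains only the prices. In an optimal solution, a gadget good might be paid for by buyers who do not even value it. We exclude this by perturbing the budgets and separating the scales.

Let $M$ be a rational market of size at most $L$, with $m$ buyers and $n$ goods. We call it the *core*. Suppose we are given pairs of questions about $M$, all with gap $\gamma$, such that no pair has answers $(0,1)$. Each pair then has a *true state*. Put

$$\delta=\gamma\,2^{-10L^2},\qquad s_\ell=\delta^{m+1}(1000R)^{-\ell},\qquad \varepsilon=\frac1{1000R}.$$

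The *padded market* is obtained in two steps. Replace each core budget by $\hat m_i=m_i+\delta^i$, for $1\le i\le m$. Then attach a gadget with unit $s_\ell$ to the $\ell$th pair, for $\ell=1,2,\dots$. Note that the additions depend on the core budgets only through the bound $L$.

Gadget $\ell$ has total budget $(202R+1138)s_\ell\le203Rs_\ell$. So the gadgets after it have total budget less than $s_\ell/4$, and all gadgets together have budget $\mu<\delta^{m+1}/4$.

**Proposition 8.** *Every $\varepsilon$-valid cost for the padded market passes, in each gadget, the test of the true state.*

*Proof.* **Step 1: the equilibrium.** Take the core with budgets $\hat m_i$. For each mover whose true position is a core good, add a buyer with her budget who values only that good. By Lemma 2 and eq. (2), the resulting equilibrium prices satisfy

$$p_j^*\le\hat p_j\le p_j^*+3\delta\le(1+\gamma/4)p_j^*,$$

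where $\boldsymbol p^*$ refers to $M$. Extend $\hat{\boldsymbol p}$ by the prices $\pi^t$ of the true states.

Every vector within relative error $\varepsilon$ of $\hat{\boldsymbol p}$ fits all the true states. Indeed,

$$(1+\gamma)(1-\varepsilon)\ge1+\gamma/2,\qquad(1-\gamma)(1+\gamma/4)(1+\varepsilon)\le1-\gamma/2,$$

and in a gadget with unit $s$,

$$\varepsilon\pi_g^t\le sN_g/900.\tag{4}$$

In particular, Lemma 5 shows that $\hat{\boldsymbol p}$ is the equilibrium of the padded market.

**Step 2: an extreme maximizer is rigid.** Let $z$ be an extreme point of the set of maximizers of $\Phi$ in eq. (1), and let $\boldsymbol p$ be its price vector. By validity, $\boldsymbol p$ is within relative error $\varepsilon$ of $\hat{\boldsymbol p}$.

We use two bipartite graphs. The first joins each buyer to her best goods at $\boldsymbol p$, and its connected components divide the goods into *classes*. Gadget buyers have degree one in this graph, so each gadget good is a class by itself. The second graph is the support of $z$, and we call its connected components *blocks*. A block is *saturated* if all its buyers exhaust their budgets. We claim:

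(∗) If $\boldsymbol p'$ is proportional to $\boldsymbol p$ on each class, and sums to zero on each saturated block, then $\boldsymbol p'=0$.

On a connected bipartite graph, any row and column sums with equal totals are realized by signed weights on a spanning tree. So some $z'$ supported on the support of $z$ has column sums $\boldsymbol p'$, and has row sum zero for every buyer who exhausts her budget. For small $\eta>0$, the points $z\pm\eta z'$ are feasible and have the same best goods as $z$. Hence $\Phi$ is affine on the segment between them, and both are maximizers. Extremality gives $z'=0$, proving (∗).

**Step 3: an independence property.** Two core goods in one class are joined by a simple path through core buyers. Their price ratio is therefore a quotient of products of distinct entries of the core utility matrix. Consequently, for each class $K$ of core goods there is a real number $\xi_K$ such that

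$$p_j=n_j\xi_K\qquad(j\in K),$$

where the $n_j$ are positive integers not exceeding $4^L$.

Let $\mathcal Z$ be the family of saturated blocks that contain a core good. There are at most $n$ of them. Each contains a core buyer, because every core price exceeds $\mu$. For $Z\in\mathcal Z$, define the integer vector $v_Z$ by

$$(v_Z)_K=\sum_{j\in Z\cap K}n_j.$$

We claim that these vectors are linearly independent. Otherwise Cramer's rule gives a non-trivial integer relation $\sum_Z\rho_Zv_Z=0$ with

$$|\rho_Z|\le n!\,(n4^L)^n\le H:=2^{4L^2}.$$

The number $v_Z\cdot\xi$ is the total price of the core goods in $Z$. It differs from the total budget of the core buyers in $Z$ only by budgets of gadget buyers and prices of gadget goods. Summed over all blocks, the absolute differences are at most $3\mu$. So there are integers $\rho_i$, not all zero, with $|\rho_i|\le H$ and

$$\Big|\sum_{i=1}^m\rho_i(m_i+\delta^i)\Big|\le3H\mu<\delta^m/2.\tag{5}$$

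Here and below we use $H\delta\le2^{-L}/4$.

If $\sum_i\rho_im_i\ne0$, the left side of eq. (5) is at least $2^{-L}-2H\delta\ge2^{-L}/2$. Otherwise it is at least $\delta^i-2H\delta^{i+1}\ge\delta^i/2$, where $i$ is the first index with $\rho_i\ne0$. Both cases contradict eq. (5).

**Step 4: who pays for a gadget good.** Let $g$ be a good of a gadget with unit $s$ and true state $t$, and let $Z$ be its block. Applying (∗) to $e_g$ shows that $Z$ is saturated. Applying it to $e_g-e_{g'}$ shows that $Z$ contains no other gadget good $g'$.

Suppose that $Z$ contains a core good. By Step 3 there is a $\xi'$ with $v_Z\cdot\xi'=1$ and $v_{Z'}\cdot\xi'=0$ for all other $Z'\in\mathcal Z$. Put $p_j'=n_j\xi_K'$ for core goods $j\in K$, put $p_g'=-1$, and let $\boldsymbol p'$ vanish on the other gadget goods. This contradicts (∗).

So $g$ is the only good in $Z$, and $p_g$ is the sum of the budgets in $Z$. The budget of any core buyer, or of any buyer in an earlier gadget, exceeds $p_g$. Later gadgets contribute less than $s/4$, and $|p_g-\pi_g^t|\le s/9$ by eq. (4). Both $\pi_g^t$ and the contribution of the gadget's own buyers are integer multiples of $s$, so they are equal.

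Divide this equality by $s$ and reduce modulo $R$. The anchors disappear, and the movers' budgets total $1138<R$. Hence the movers in $Z$ have the same total budget as the movers with position $g$.

The subset sums of $\{4,10,11,13\}$ are

$$0,4,10,11,13,14,15,17,21,23,24,25,27,28,34,38.$$

They are distinct, and hence so are those of $\{4,10,11,13,400,700\}$. It follows that in $z$ every mover with position $g$ spends her entire budget on $g$.

**Step 5: the test.** Let $i,g,g'$ be as in eq. (3). By Step 4, we may transfer the amount $s/100$ from $z_{ig}$ to $z_{ig'}$. The new prices still fit the true states, since $1/900+1/100<1/20$. By Lemma 5, $\Phi$ changes by

$$\frac{s}{100}\big[(c_{ig'}+d_{g'}^t)-(c_{ig}+d_g^t)\big].$$

One of $g,g'$ is $B$ or $C$. By eq. (4), validity confines the optimal price of that good to an interval of length at most $2s/900<s/100$. So the new point is not a maximizer, and the change in $\Phi$ is negative. This is eq. (3). □

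**Corollary 9.** *There are three markets with eleven buyers and five goods, differing only in the budget of one buyer, such that no linear cost is $10^{-7}$-valid for all three.*

*Proof.* Take a core with one good $j$ and one buyer, who has utility $1$ and budget $1$, $3$ or $5$. Attach one gadget to $(j,2)$ and $(j,4)$, with $L=3$ and $\gamma=1/4$. The true states are $1$, $2$ and $3$, and $\varepsilon>10^{-7}$. Apply Proposition 8 and Lemma 7. □

**Remark 10.** Zero utilities are not essential. If the padded market has size at most $L'$, replace them by $2^{-7L'}$. By eq. (2), none of these entries gives a best good at prices within one per cent of equilibrium. The proof uses only such prices. So Proposition 8 and its consequences also hold with strictly positive utilities.

## Lower bounds

### Markets that compute minima and maxima

A *min–max circuit* over a market takes the equilibrium prices as inputs. Each gate computes $\max(\alpha v,\alpha'v')$ or $\min(\alpha v,\alpha'v')$, where $v,v'$ are inputs or earlier gate values and $\alpha,\alpha'$ are positive rationals. If both arguments refer to the same input or gate, we keep only the relevant term.

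**Lemma 11.** *Suppose that all inputs and gate values lie in $[1/W,W]$. Let $0<\beta<1$ and $\kappa=\beta/(8W^2)$. Give the original goods scale $1$. One can add, for each gate $\ell=1,2,\dots$, one good of scale $\kappa^\ell$ and at most two buyers, so that the following holds. For every input or gate with value $v$, the new equilibrium price of its good, divided by its scale, lies in $[v,(1+\beta)v]$. The additions depend only on the circuit, $W$ and $\beta$.*

*Proof.* Each buyer of gate $\ell$ has budget $2W\kappa^\ell$ and utility $\kappa^\ell$ for the gate's good. A max gate has one buyer for each argument, who also values that argument's good. A min gate has a single buyer, who also values the goods of all its arguments. The utility of an argument's good is its scale divided by its coefficient in the gate.

Write $\hat v$ for a new equilibrium price divided by the scale. The added budgets total at most $8W\kappa=\beta/W$, so Lemma 2 gives the assertion for inputs.

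For gate $\ell$, let $V$ be the result of applying the gate to the values $\hat v$ of its arguments. By induction, $V\in[v_\ell,(1+\beta)v_\ell]\subseteq[1/W,2W)$. It remains to show that $\hat v_\ell=V$.

If $\hat v_\ell>V$, then no buyer of this gate buys its good. Only buyers of later gates can do so, and this gives $\hat v_\ell\le8W\kappa<1/W\le V$. If $\hat v_\ell<V$, then the good is the unique best good of some buyer of this gate, and this gives $\hat v_\ell\ge2W>V$. Both are contradictions. □

### Reading prices from a cost

In this subsection, costs have rational coefficients written in binary.

**Theorem 12.** *Given a rational market, a rational $\gamma\in(0,1/2]$ and $k$ questions with gap $\gamma$, one can construct in logarithmic space a market with $O(k^2)$ more buyers and goods, with the following property. From the input and any $(10^{-7}\gamma)$-valid cost for the new market, one can compute in logarithmic space two strings in $\{0,1\}^k$, one of which is the string of answers.*

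*Proof.* We may assume $k\ge2$. Let the questions be $(j_r,\theta_r)$, with answers $b_r$. For each pair $r\ne r'$, use Lemma 11 with $\beta=\gamma/2$ to compute the maximum and the minimum of $p^*_{j_r}/\theta_r$ and $p^*_{j_{r'}}/\theta_{r'}$. A suitable $W$ is obtained from eq. (2), the total budget and the thresholds.

Comparing the price of a gate's good with its scale gives a question with answer $b_r\vee b_{r'}$ or $b_r\wedge b_{r'}$. The original questions keep their answers. All these questions have gap $\gamma/2$ in the extended market, since $(1-\gamma)(1+\gamma/2)\le1-\gamma/2$.

Take the extended market as the core. For every ordered pair $r\ne r'$, attach two gadgets, to the questions with answers

$$(b_r,\ b_r\wedge b_{r'})\qquad\text{and}\qquad(b_r\vee b_{r'},\ b_r).$$

Neither pair can be $(0,1)$. Also $10^{-7}\gamma\le1/(1000\lceil2000/\gamma\rceil)$, so Proposition 8 applies.

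Each hypothetical value of $(b_r,b_{r'})$ determines a state in each of the four gadgets belonging to $\{r,r'\}$. Let $E_{rr'}\subseteq\{0,1\}^2$ consist of the values for which the cost passes all four corresponding tests. By Proposition 8, it contains the true value.

Any three values produce all three states in one gadget, as Table 3 shows. So $|E_{rr'}|\le2$ by Lemma 7.

**Table 3.** Separating three values of $(b_r,b_{r'})$

| Values giving states 1, 2, 3 | Gadget |
|---|---|
| 00, 10, 11 | $(b_r,\ b_r\wedge b_{r'})$ |
| 01, 10, 11 | $(b_r,\ b_r\wedge b_{r'})$ |
| 00, 01, 11 | $(b_{r'},\ b_r\wedge b_{r'})$ |
| 00, 01, 10 | $(b_r\vee b_{r'},\ b_r)$ |

Call $r$ *settled* if, for some $r'$, all members of $E_{rr'}$ have the same first coordinate. That coordinate is then $b_r$. If neither $r$ nor $r'$ is settled, $E_{rr'}$ consists of two complementary pairs, and so it determines $b_r\oplus b_{r'}$. Guessing the first unsettled bit, if there is one, now determines the whole string. This gives the two candidates.

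Each test uses a constant number of arithmetic operations. The construction uses only arithmetic and powers with polynomially bounded exponents. Division and iterated multiplication of integers can be done in logarithmic space [15], so both algorithms run in logarithmic space. □

By Theorem 3, the number two cannot be reduced if the new utilities are independent of the original budgets and the decoder sees only the cost and the utilities. Our construction and decoder have this form once a bound on the input size is fixed.

**Theorem 13.** *Finding a $10^{-8}$-valid cost for a given rational market is P-hard under logarithmic-space reductions with one oracle call. In particular, it is not in NC unless $\mathrm P=\mathrm{NC}$. Moreover, every rational market $M$ can be mapped in logarithmic space to a market $M'$ such that the exact equilibrium prices of $M$ are computable in logarithmic space from $M$ and any $10^{-8}$-valid cost for $M'$.*

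*Proof.* Evaluating a monotone Boolean circuit is P-complete [16]. Represent each input by a good with a single buyer, whose budget is $1$ for false and $4$ for true. Replace AND by min and OR by max, and apply Lemma 11 with $W=4$ and $\beta=1/2$. Price divided by scale lies in $[1,3/2]$ at false gates and in $[4,6]$ at true gates.

For each gate, ask whether the price exceeds twice the scale. These questions have gap $1/4$. By Theorem 12, a $10^{-8}$-valid cost gives two candidates for the string of all gate values. Only the true string is consistent with the inputs and with every gate, and consistency can be checked in logarithmic space.

For the last assertion, recall that exact equilibrium prices are computable in polynomial time [3]. The standard simulation [17, 16] constructs from $M$, in logarithmic space, a monotone circuit with assigned inputs whose designated gates carry the bits of these prices. The reduction above recovers the values of all its gates. □

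### An unconditional bound

An *algebraic circuit* has gates $+,-,\times,\div$ and $\operatorname{sign}$, of fan-in at most two, with $x/0=0$. It may use arbitrary real constants and any number of gates. Comparisons, maxima and conditional assignments can be expressed in constant depth.

**Theorem 14.** *For every $k\ge1$ there are a utility matrix with $3k+12$ buyers and $2k+6$ goods, and $3\cdot2^k$ budget vectors on one line, each of bit length polynomial in $k$, with the following properties.*

(i) *An algebraic circuit that maps each of these budget vectors to a valid cost has depth $\Omega(\sqrt k)$.*

(ii) *If rational functions of the budgets give a valid cost at each of these vectors, then one of them has a numerator or denominator of degree $\Omega(2^k)$.*

*Proof.* For $x\in[-1,1]$, put $x_0=x$ and $x_i=|x_{i-1}|-2^{-i}$. Divide $[-1,1]$ into $2^k$ equal intervals. By induction, $x_k$ maps each of them affinely onto $[-2^{-k},2^{-k}]$. In each interval, *mark* the three interior points at which $x_k$ is $-2^{-k-1}$, $0$ and $2^{-k-1}$.

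Let $\sigma=2^{-k-5}$. Start with two goods, each valued by its own single buyer, with budgets $P_0=1+\sigma x$ and $Q_0=1-\sigma x$. Consider the min–max circuit

$$P_i=(1-\sigma2^{-i})\max(P_{i-1},Q_{i-1}),\qquad Q_i=(1+\sigma2^{-i})\min(P_{i-1},Q_{i-1}),\qquad1\le i\le k.$$

Let $\eta_i$ be the larger of $|P_i-1-\sigma x_i|$ and $|Q_i-1+\sigma x_i|$. Expanding the products gives

$$\eta_0=0,\qquad\eta_i\le(1+\sigma2^{-i})\eta_{i-1}+\sigma^22^{-i}.$$

By induction, $\eta_i\le2\sigma^2(1-2^{-i})$. In particular, all values lie in $[1/2,2]$.

Put $\tau=\sigma2^{-k}$, so that $2\sigma^2=\tau/16$. Apply Lemma 11 with $W=2$ and $\beta=\tau/32$. At the three marked points of an interval, the price of the good for $P_k$, divided by its scale, is within $\tau/8$ of $1-\tau/2$, $1$ and $1+\tau/2$ respectively.

Compare this price with $1-\tau/4$ and $1+\tau/4$ times the scale. These two questions have gap $\tau/16$ at every marked point. Attach one gadget to them, using a common size bound $L$, polynomial in $k$, for all marked points. The resulting markets have the stated numbers of buyers and goods and the same utilities, and their budgets are affine in $x$.

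In every interval, the three marked points have true states $1$, $2$ and $3$. By Proposition 8 and Lemma 7, any choice of valid costs at the marked points therefore has the following property.

(∗∗) In each of the $2^k$ intervals, one of the eleven inequalities (3) holds at one marked point and fails at another.

(i) Consider a gate of depth at most $d$ as a function of $x$. We claim that, after removing at most $\nu_d$ points, it is given on each remaining interval by a rational function with numerator and denominator of degree at most $2^d$. Here $\nu_0=0$.

For the inductive step, the exceptional points of a gate's arguments leave at most $2\nu_d+1$ intervals. On each, a division or sign gate requires the removal of at most $2^d$ further zeros. Hence we may take

$$\nu_{d+1}+1\le(2\nu_d+1)(2^d+1)\le2^{d+2}(\nu_d+1),$$

which gives $\nu_d=2^{O(d^2)}$.

If the cost is computed in depth $d$, then the sign of the difference between the two sides of each inequality (3) is computed in depth $d+O(1)$. The eleven signs are therefore constant between $2^{O((d+1)^2)}$ exceptional points. By (∗∗), there are at least $2^k$ such points. Thus $d=\Omega(\sqrt k)$.

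(ii) Suppose that the degrees are at most $d$. The coefficients occurring in the tests have $O(d)$ isolated zeros and poles in all. Once we specify which of the gadget's ten coefficients $a_i$ are positive, each inequality (3) is a sign condition on a rational function of degree $O(d)$. There are at most $11\cdot2^{10}$ such functions. So the truth values are constant between $O(d)$ exceptional points, and (∗∗) gives $d=\Omega(2^k)$. □

## Conclusion

A linear cost on the polytope of Adsul *et al.* can always serve two budget vectors, but not always three. This obstruction can be detected from a constant number of coefficients, even inside an arbitrary larger market. As a result, writing down a valid cost is as hard, under logarithmic-space reductions, as computing the equilibrium, and no algebraic formula of small depth or degree does it. In this sense, the construction asked for in [5] is not possible.

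The results do not address linear programs with additional variables or different constraints. They show that, unless $\mathrm P=\mathrm{NC}$, a linear program that can be written down efficiently in parallel must use a feasible set other than $O$.

Two quantitative questions remain. We have not optimized the constant $10^{-8}$, and we do not know whether some explicit cost on $O$ gives prices within a large constant factor. It would also be interesting to find the least number of goods for which no cost depending only on the utilities is valid for all budgets. By Corollary 9, it is at most five.

---

1. Eisenberg, E. and Gale, D., Consensus of subjective probabilities: the pari-mutuel method. *Ann. Math. Stat.*, 1959, **30**, 165–168.
2. Shmyrev, V. I., An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *J. Appl. Ind. Math.*, 2009, **3**, 505–518.
3. Devanur, N. R., Papadimitriou, C. H., Saberi, A. and Vazirani, V. V., Market equilibrium via a primal–dual algorithm for a convex program. *J. ACM*, 2008, **55**(5), 22.
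4. Orlin, J. B., Improved algorithms for computing Fisher's market clearing prices. In ACM Symposium on Theory of Computing, 2010.
5. Adsul, B., Sobhan Babu, Ch., Garg, J., Mehta, R. and Sohoni, M., A simplex-like algorithm for linear Fisher markets. *Curr. Sci.*, 2012, **103**, 1033–1042.
6. Garg, J., Mehta, R., Sohoni, M. and Vishnoi, N. K., Towards polynomial simplex-like algorithms for market equilibria. In ACM–SIAM Symposium on Discrete Algorithms, 2013.
7. Chaudhury, B. R., Kroer, C., Mehta, R., Nan, T. and Yang, Z., Competitive equilibrium in labor economies through the lens of goods and chores Fisher markets. arXiv:2606.15060, 2026.
8. Goldschlager, L. M., Shaw, R. A. and Staples, J., The maximum flow problem is log space complete for P. *Theor. Comput. Sci.*, 1982, **21**, 105–111.
9. Amir, A., Beigel, R. and Gasarch, W., Some connections between bounded query classes and non-uniform complexity. Electronic Colloquium on Computational Complexity, TR00-024, 2000.
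10. Beygelzimer, A. and Ogihara, M., The enumerability of P collapses P to NC. In Mathematical Foundations of Computer Science, LNCS 3153, 2004, pp. 346–355.
11. Deligkas, A., Fearnley, J., Hollender, A. and Melissourgos, T., Constant inapproximability for Fisher markets. arXiv:2605.10802, 2026.
12. Mulmuley, K., Lower bounds in a parallel model without bit operations. *SIAM J. Comput.*, 1999, **28**, 1460–1509.
13. Telgarsky, M., Benefits of depth in neural networks. In Conference on Learning Theory, 2016.
14. Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.
15. Hesse, W., Allender, E. and Barrington, D. A. M., Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.*, 2002, **65**, 695–716.
16. Goldschlager, L. M., The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 1977, **9**(2), 25–29.
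17. Ladner, R. E., The circuit value problem is log space complete for P. *SIGACT News*, 1975, **7**(1), 18–20.
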